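# Universal scaling of activity in self-similar random modular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonlinear random network whose modules split into $b$ submodules at every level of a deep hierarchy. We prove that the variance of the summed activity of a module of $K$ neurons grows as $K^\alpha$, that the covariance eigenvalues decay with rank with an exponent $\mu$, and that $\mu=2(\alpha-1)$. This is twice the value at an equilibrium critical point. The exponents cannot exceed $\alpha=3/2$ and $\mu=1$, and they are locked at these values over an open region of gains and noise levels. In a noiseless binary hierarchy they are locked at every gain that sustains activity. On an open part of the locked region the maximal Lyapunov exponent is exactly zero. Small arbitrary differences between the gains of the levels change the locked exponents only slightly.

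*Introduction.*—Recordings of large neural populations display two prominent power laws. The variance of the summed activity of a cluster of $K$ neurons grows as $K^\alpha$ with $1<\alpha<2$, and the covariance eigenvalues decay as $\mathrm{rank}^{-\mu}$ [1–4]. Meshulam et al. anticipated that a full theory would relate such exponents [1], and empirical relations have been found in human imaging data [5]. A translation-invariant critical point gives $\mu=\alpha-1$, whereas averages over sixteen regions of the mouse brain are $\alpha=1.38\pm0.08$ and $\mu=0.84\pm0.14$ [2]. Common explanations use linear networks tuned to an instability [2,6,7] or latent inputs [8]. Can a recurrent network produce both laws without tuning, and what fixes its exponents?

Hierarchy is a natural candidate. Hierarchical modular networks stretch the critical region of spreading processes [9] and reproduce the scaling of variance in simulations [3]. Kuśmierz, Pereira-Obilinovic, Lu, Mastrovito and Mihalas [10] introduced a solvable hierarchical model in order to identify the mechanism behind such broadened criticality, its universality, and its connection with the edge of chaos. They found that balancing activity across levels brings the maximal Lyapunov exponent close to zero. In their theory each module has infinitely many submodules. Fluctuations then cannot travel up the hierarchy, and there is no module size in which to scale.

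Here we solve their model at finite branching. Fluctuations now travel in both directions, and a network with the same gain at every level becomes scale invariant. Activity grows until saturation makes the round trip through the hierarchy stable. Over a wide range of gains it is only marginally stable, and the exponents are then universal: $\alpha=3/2$, with the $1/\mathrm{rank}$ spectrum familiar from visual cortex [4]. A related pinning of the gain was recently obtained with a dedicated normalization variable [11]. No such variable is present here.

*Model.*—Fix an integer $b\ge2$. There are $N=Pb^L$ neurons, grouped into $P$ modules of level $L$. Each module of level $k\geq 1$ consists of $b$ modules of level $k-1$, and level $0$ consists of single neurons. The *distance* between two neurons is the lowest level at which they share a module. The connectivity is that of [10] with equal gains $\sigma>0$,

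$$J=\sigma\sum_{k=0}^{L}\Xi^{(N/b^k)}\otimes O^{(b^k)}.\tag{1}$$

The $\Xi^{(m)}$ are independent $m\times m$ matrices with i.i.d. centered Gaussian entries of variance $1/m$, and $O^{(m)}$ is the $m\times m$ matrix with entries $1/m$. The dynamics is

$$x(t+1)=\phi(h(t)),\qquad h(t)=Jx(t)+\theta\zeta(t),\tag{2}$$

where $x(0),\zeta(0),\zeta(1),\dots$ are independent standard Gaussian vectors. The noise level $\theta\ge0$ may vanish. We assume that $\phi$ is odd and bounded, with

$$\phi'(x)=\int_0^\infty e^{-\omega x^2/2}\,\mathcal P(d\omega)\tag{3}$$

for a probability measure $\mathcal P$ on $(0,\infty)$ with finite mean. This covers $\operatorname{erf}(\sqrt\pi x/2)$, $\arctan x$ and $x/\sqrt{1+x^2}$. It also covers $\tanh x$, because $\operatorname{sech}^2x=\prod_{j\ge1}[1+4x^2/((2j-1)\pi)^2]^{-2}$ is the Laplace transform, at $x^2/2$, of a sum of independent gamma variables.

Let $C(t)=\mathbb E[x(t)x(t)^\top\mid J]$ be the covariance across trials in a fixed network. Let $\Pi_k$ be the orthogonal projection that averages over modules of level $k$, and let $\operatorname{tr}$ denote the normalized trace. For $K=b^k$, the mean variance of the summed activity of a module is

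$$V(K)=\lim K^2\operatorname{tr}[\Pi_kC(t)].$$

Throughout, $\lim$ means $P\to\infty$ in probability, then $t\to\infty$, then $L\to\infty$. We define $\lambda_{\max}=\lim t^{-1}\ln(|\epsilon(t)|/|\epsilon(0)|)$, where $\epsilon(t+1)=\operatorname{diag}[\phi'(h(t))]J\epsilon(t)$ and $\epsilon(0)$ is an independent standard Gaussian vector.

Let $\Lambda(\rho)$ be the $\lceil\rho N\rceil$-th largest eigenvalue of $C(t)$. For fixed $\rho$, a bound on $\Lambda(\rho)$ holds *in the limit* if, for all large $L$ and all $t\ge t_0(L)$, its probability tends to one as $P\to\infty$. Constants in $\lesssim$ and $\asymp$ may depend on $b,\phi,\sigma,\theta$, but not on the scale or on $L,t,P$.

*Mean-field analysis.*—Let $X,Y$ be centered Gaussian variables with variance $A$ and correlation $s$. Define $g(A)$, $a(A)$ and $f=f_A$ by

$$g=\mathbb E\phi'(X),\qquad a=\sigma^2g^2,\qquad \mathbb E\phi(X)\phi(Y)=Ag^2f(s).\tag{4}$$

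The mean slope $g$ decreases strictly from $1$ to $0$ as $A$ grows. Given positive order parameters $q_0,\dots,q_L$, put

$$c_k=\sigma^2\sum_{i\ge k}q_i,\qquad A=c_0+\theta^2,\qquad s_k=c_k/A.$$

Inputs at distance $k$ have correlation $\hat s_k$, where $\hat s_0=1$ and $\hat s_k=s_k$ for $k\ge1$. Each neuron has $\beta_i$ neurons at distance $i$, where $\beta_0=1$ and $\beta_i=b^i-b^{i-1}$. The mean-field equations are

$$q_k(t+1)=b^{-k}\sum_{i\le k}\beta_i\kappa_i,\qquad \kappa_i=Ag^2f(\hat s_i),\tag{5}$$

$$q^\epsilon(t+1)=Dq^\epsilon(t),\qquad D_{kj}=b^{-k}\sum_{i\le\min(k,j)}\beta_i\,af'(\hat s_i).\tag{6}$$

The right-hand sides are evaluated at $q(t)$, and $q_k(0)=q_k^\epsilon(0)=b^{-k}$. Equation (6) is a multilevel form of the calculation in [12].

Write $g_t=g(A(t))$. Set $\Sigma_0=I$ and

$$\Sigma_{t+1}=\sum_{k=0}^L(\nu_k-\nu_{k+1})\,b^k\,\Pi_k,\qquad \nu_k=\kappa_k(t)-g_t^2c_k(t),\quad\nu_{L+1}=0.\tag{7}$$

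**Lemma 1.** *Fix $L$ and $t$. As $P\to\infty$, in probability, $|\Pi_kx(t)|^2/N\to q_k(t)$, $|\Pi_k\epsilon(t)|^2/N\to q_k^\epsilon(t)$, and $\operatorname{tr}[(C(t)-\hat C(t))^2]\to0$, where*

$$\hat C(t)=\sum_{j=0}^t(g_{t-1}\cdots g_{t-j})^2\,J^j\,\Sigma_{t-j}\,(J^j)^\top.\tag{8}$$

Thus the covariance is that of a linear network driven by noise. For unstructured weights this equivalence was proposed by Shen and Hu [13] and derived with the cavity method by Clark [14]. Appendix A proves the version needed here.

**Lemma 2.** *A positive fixed point of (5) attracts every positive initial condition.*

The proof is in Appendix B. To find the fixed point, put $d_k=\sigma^2q_k/A$. The stationary equations become

$$\begin{aligned}s_0&=1-\theta^2/A,& s_{k+1}&=s_k-d_k,\\ d_0&=af(1),& b\,d_k&=d_{k-1}+(b-1)\,af(s_k),\end{aligned}\tag{9}$$

with the boundary condition $s_{L+1}=0$. If we set $f=0$ on negative arguments, (9) defines a strictly decreasing sequence $(s_k)$ for every $A>0$. Call $A$ *admissible* if this sequence stays positive forever. Appendix C shows that a deep network selects the least admissible value, denoted $A_*$.

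*Scaling laws.*—The critical gain $\sigma_c$ is given by

$$\sigma_c^2=a_c=\frac{\sqrt b-1}{\sqrt b+1}.$$

If $\theta=0$ and $\sigma\le\sigma_c$, activity dies out. In every other case it is scale invariant.

**Theorem 1.** *Suppose that $\sigma>\sigma_c$ or $\theta>0$. Then $V(K)$ and $\lambda_{\max}$ exist, and $0<a(A_*)\le a_c$. Define $\alpha\in(1,3/2]$ by*

$$b^{\alpha-1}+b^{2-\alpha}=b+1-(b-1)\,a(A_*).\tag{10}$$

*(i) If $\alpha<3/2$, then $V(K)\asymp K^\alpha$. If $\alpha=3/2$, then $K^{3/2}\lesssim V(K)\lesssim K^{3/2}\ln K$ for $K>1$.*

*(ii) There is a constant $H$ such that, for every sufficiently small $\rho>0$, in the limit*

$$\rho^{-\mu}\,|\ln\rho|^{-H}\le\Lambda(\rho)\le\rho^{-\mu}\,|\ln\rho|^{H},\qquad \mu=2(\alpha-1).\tag{11}$$

The proof occupies Appendices C and D. The factor of two has a simple origin. Fluctuations traveling up the hierarchy give each of the $N/K$ modes that are constant on modules a variance of order $K^{\alpha-1}$. The random weights then send these modes back down, which amplifies them by the same factor again. The resulting fine-grained patterns average out within modules, but they appear in the covariance spectrum. Since the variance per neuron is finite, $\mu$ cannot exceed $1$, which explains the ceiling $\alpha=3/2$.

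Equation (11) also gives $\operatorname{tr}C^2\ge\rho\Lambda(\rho)^2\to\infty$ when $\alpha>5/4$. The participation ratio is then a vanishing fraction of $N$.

*Locking of the exponents.*—For $\sigma>\sigma_c$, let $A_c$ solve $a(A_c)=a_c$. By Theorem 1, $A_*\ge A_c$. Hence $(\alpha,\mu)=(3/2,1)$ if and only if $A_c$ is admissible. We then call the network *locked*. This resembles the selection of a pulled front [15]. Admissibility is a set of inequalities, so it can hold on a whole region of parameters. Define

$$\chi=f_{A_c}'(1)-1,\qquad B=\sqrt b+\frac{b-1}{\sqrt b}\sum_{k\ge1}b^{-k}(1+a_ck)^3 .$$

**Theorem 2.** *Let $\sigma>\sigma_c$.*

*(a) If $b=2$ and $\theta^2\le A_c/500$, the network is locked and $V(K)\asymp K^{3/2}\ln K$. In particular, this holds in the noiseless binary hierarchy for every $\sigma>\sqrt2-1$ and every activation (3).*

*(b) For any $b$, if $B\chi+(\sqrt b+1)\theta^2/A_c<1$, the network is locked, $V(K)\asymp K^{3/2}\ln K$, and $\lambda_{\max}=0$.*

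*(c) For fixed $b,\phi,\theta$ and all sufficiently large $\sigma$, we have $\lambda_{\max}>0$. If $b\ge3$, then also $\alpha<3/2$.*

Appendix E contains the proof. Since $\chi\to0$ as $\sigma\downarrow\sigma_c$, the region in (b) is open and nonempty for every $b$ and $\phi$. For the error function with $b=2$ and $\theta=0$, one has $\chi=[1-(1-\sigma_c^2/\sigma^2)^2]^{-1/2}-1$ and $B<3.32$. The Lyapunov exponent therefore vanishes throughout $\sigma_c<\sigma\le1.6\,\sigma_c$.

These results separate scale invariance from the edge of chaos. By (a) and (c), a binary hierarchy keeps its universal exponents when it becomes chaotic. In addition,

$$\tfrac12\ln\frac{a(A_*)}{a_c}\le\lambda_{\max}\le\ln\frac{\sigma}{\sigma_c}\tag{12}$$

(Appendix C). Thus noise produces power laws even in stable networks with $\sigma<\sigma_c$, but a network with $\lambda_{\max}<0$ is never locked.

*Generalization to unequal gains.*—Exact equality of the gains could itself be regarded as tuning. We therefore multiply the $k$-th term of (1) by $\sqrt{\gamma_k}$, for an arbitrary fixed sequence $\gamma_k\in[1-\delta,1]$.

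**Theorem 3.** *Assume the hypotheses of Theorem 2(a) or 2(b). There are $\delta_0,H>0$ with the following property. For $0<\delta\le\delta_0$, every such sequence, all large $K$ and all small $\rho$, in the limit*

$$K^{3/2-H\sqrt\delta}\le V(K)\le K^{3/2+H\sqrt\delta},\qquad \rho^{-1+H\sqrt\delta}\le\Lambda(\rho)\le H\rho^{-1}.$$

The proof is in Appendix F.

*Conclusion.*—Self-similar random connectivity and a saturating nonlinearity suffice to generate both power laws. Their exponents obey $\mu=2(\alpha-1)$ in stable, marginal and chaotic networks alike. In the locked phase they do not depend on the gain, the noise, the branching or the activation function.

For the mouse data quoted above the relation gives $\mu=0.76\pm0.16$. The measured value is $0.84\pm0.14$, and the equilibrium relation would give $0.38\pm0.08$. This agreement is only suggestive. Experiments build clusters from correlations and fit spectra within clusters, and the exponents vary between recordings [16]. Our theorems also take the number of modules to infinity before time, so they do not describe the ultimate fate of a fixed finite network.

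## End matter

### Appendix A: Derivation of (5), (6) and (8)

We use Gaussian conditioning, as in [17]. In this appendix $L$ and the time horizon are fixed, and $O_{\mathbb P}$ denotes order in probability as $P\to\infty$.

*Order parameters.* Let $x'$ be an independent trial with the same $J$. List the vectors $x(t),x'(t),\epsilon(t)$ in time order as $y_1,y_2,\dots$. At each level, Gram–Schmidt orthogonalization gives

$$\Pi_ky_r/\sqrt N=\sum_{j\le r}\ell^k_{rj}e_j^k,\qquad \ell^k_{rr}\ge0,$$

with orthonormal $e^k_j$ in the range of $\Pi_k$, completed arbitrarily in degenerate cases. Put $z_j^k=\sqrt N(\Xi^{(N/b^k)}\otimes O^{(b^k)})e_j^k$, so that

$$Jy_r=\sigma\sum_k\sum_{j\le r}\ell_{rj}^kz_j^k.$$

Each $e_j^k$ is determined by the initial data, the noise and the earlier $z$'s, and it is orthogonal to its predecessors. By rotational invariance, the values of the $z^k_j$ on the modules of level $k$ are independent standard Gaussians, independent of the initial data and the noise.

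Let $\mathcal Z_p$ collect the $z$'s, initial data and noise in the $p$-th top module. These vectors are i.i.d. and of fixed dimension. Each inner product $\langle\Pi_ky_r,y_j\rangle$ with $j\le r$ has the form $\sum_pF(\ell,\mathcal Z_p)$, where $F$ involves only rows of $\ell$ before row $r$. By (3), $\phi$ has three bounded continuous derivatives. Hence $F$ and its first two $\ell$-derivatives are polynomially bounded in $\mathcal Z_p$, locally uniformly in $\ell$. If $\ell-\bar\ell=O_{\mathbb P}(P^{-1/2})$ for a deterministic $\bar\ell$, Taylor's formula and Chebyshev's inequality give

$$\sum_pF(\ell,\mathcal Z_p)=\sum_pF(\bar\ell,\mathcal Z_p)+P\,\mathbb E\nabla F(\bar\ell,\mathcal Z_1)\cdot(\ell-\bar\ell)+O_{\mathbb P}(1).\tag{A1}$$

Take $\bar\ell^k$ diagonal, with entries $\sqrt{q_k(t)}$ or $\sqrt{q^\epsilon_k(t)}$ as appropriate, and denote by a bar any quantity computed with $\bar\ell$. The fields $\overline{Jy_r}$ are independent centered Gaussian vectors. Since $\phi$ is odd, the sign of any one $\bar y_r$ can be flipped without changing the joint law. The expected Gram matrices are therefore diagonal. Their diagonal entries are given by (5) and (6), because $\mathbb E\phi'(X)\phi'(Y)=g^2f'(s)$.

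The Cholesky factorization is smooth at positive definite matrices. Induction on $r$, using (A1), now gives $\ell-\bar\ell=O_{\mathbb P}(P^{-1/2})$. This proves the first two assertions of Lemma 1. For $t\ge1$, bounded convergence also gives $\operatorname{tr}[\Pi_kC(t)]\to q_k(t)$.

*Covariance.* Define residuals $\xi_0=x(0)$ and $\xi_{t+1}=x(t+1)-g_tJx(t)$, and likewise $\xi'_t$. The barred residuals are independent and centered. By Gaussian integration by parts, $\bar\xi_t$ has covariance $\Sigma_t$.

Apply (A1) to $\langle\xi_{t+1},\xi_{t+1}'\rangle$. Each component of $\mathbb E\nabla F$ is a sum of terms

$$\sigma\,\mathbb E\big[(\phi'(\bar h_i(t))-g_t)\;z^k_{j,i}\;\bar\xi'_{t+1,i}\big]$$

and their mirror images. The outer factors are centered and depend on disjoint sets of Gaussian variables. The middle factor belongs to at most one of these sets. Every term thus vanishes, and

$$\langle\xi_t,\xi_t'\rangle=\langle\bar\xi_t,\bar\xi_t'\rangle+O_{\mathbb P}(1).\tag{A2}$$

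Given $J$, the residual $\xi_t$ is an odd function of the Gaussian initial data and noise, with Lipschitz constant polynomial in $\|J\|$. All moments of $\|J\|$ are bounded in $P$. Gaussian concentration gives $\mathbb E|\xi_t|^4=O(N^2)$ and $\mathbb E\langle\xi_t,\xi'_t\rangle^4=O(N^2)$, and the same bounds hold with bars. The error in (A2) is therefore $o(\sqrt N)$ in $L^2$.

Let $Q_{jt}=\mathbb E[\xi_j\xi_t^\top\mid J]$. Then

$$\mathbb E\operatorname{tr}Q_{jt}Q_{jt}^\top=N^{-1}\mathbb E\langle\xi_j,\xi_j'\rangle\langle\xi_t,\xi_t'\rangle\to\delta_{jt}\operatorname{tr}\Sigma_t^2 .$$

By (A1) and uniform integrability, also $\mathbb E\operatorname{tr}Q_{tt}\Sigma_t=N^{-1}\mathbb E\langle\xi_t,\Sigma_t\xi_t\rangle\to\operatorname{tr}\Sigma_t^2$. Hence $Q_{jt}-\delta_{jt}\Sigma_t\to0$ in the normalized Frobenius norm. Substituting $x(t)=\sum_jg_{t-1}\cdots g_{t-j}J^j\xi_{t-j}$ into $C(t)$ proves (8). ∎

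### Appendix B: Global convergence

Put $U=\omega A/(1+\omega A)$. Let $\langle\cdot\rangle$ average over two independent copies $\omega,\omega'$ with law $g^{-1}(1+\omega A)^{-1/2}\mathcal P(d\omega)$. Write $W=\sqrt{UU'}$ and $\bar U=(U+U')/2$, so that $0<W\le\bar U<1$.

A Gaussian integral gives $\mathbb E\phi'(X)\phi'(Y)=g^2\langle(1-W^2s^2)^{-1/2}\rangle$. Since $\partial_s\mathbb E\phi(X)\phi(Y)=A\,\mathbb E\phi'(X)\phi'(Y)$,

$$f(s)=\Big\langle\frac{\arcsin Ws}{W}\Big\rangle,\qquad Ag^2f(s)=\iint\frac{\arcsin Ws}{\sqrt{\omega\omega'}}\,\mathcal P(d\omega)\mathcal P(d\omega').\tag{B1}$$

Thus $f(s)=s+\cdots$ is an odd power series whose coefficients are positive and at most those of $\arcsin s$. Boundedness of $\phi$ means $\int\omega^{-1/2}d\mathcal P<\infty$, so $W\to1$ in probability as $A\to\infty$. In that limit $f\to\arcsin$ uniformly and $f'(1)\to\infty$. As $A\to0$, we have $1\le f'(1)\le g^{-2}\to1$.

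We show that (5) contracts $\ln q$ in the norm $\|v\|=|v_0|+\sum_{i\geq 1}|v_i-v_{i-1}|$. Its unit ball is the convex hull of the steps $\pm\mathbf 1_{i\ge j}$, so it suffices to differentiate along a step.

Let $\delta\ln q_i=\mathbf 1_{i\ge j}$ and $p=s_j$. Then $\delta\ln A=p$, $\delta\ln W=p(1-\bar U)$ and $\delta\ln\hat s_k=\min(1,p/\hat s_k)-p$. By (B1), $\delta\ln\kappa_k=\Psi(\hat s_k)$, where

$$\Psi(s)=\frac1{f(s)}\Big\langle\frac{\min(s,p)-p\bar Us}{\sqrt{1-W^2s^2}}\Big\rangle\ge0,\qquad \Psi(0^+)=1-p\langle U\rangle .$$

On $[p,1]$ the function $\Psi$ decreases, because the derivative of $(1-\bar Us)/\sqrt{1-W^2s^2}$ has the sign of $W^2s-\bar U\le0$. On $(0,p]$ it is the product of the decreasing function $s/f(s)\le1$ and the increasing function $\langle(1-p\bar U)(1-W^2s^2)^{-1/2}\rangle$. Its total upward variation is therefore at most

$$\Big\langle(1-pW)\Big[\frac1{\sqrt{1-p^2W^2}}-1\Big]\Big\rangle\le\Big\langle\frac{p^2W^2}{2(1+pW)}\Big\rangle\le\frac{p\langle U\rangle}4 .$$

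Now $\|\delta\ln\kappa\|$ is at most $\Psi(1)$ plus the total variation of $\Psi$. This equals $\Psi(0^+)$ plus twice the upward variation, and so is at most $1-p\langle U\rangle/2<1$.

The averaging step in (5) does not increase the norm. Indeed, it maps a step in $\delta\ln\kappa$ to a nondecreasing sequence in $[0,1]$.

The derivative of (5) is continuous and has norm below one everywhere. The map is thus a strict contraction on every closed ball around a fixed point. ∎

### Appendix C: Derivation of the variance exponent

Let $M_{ij}=\min(1,b^{i-j})$ for $0\le i,j\le L$. This matrix is similar to the Toeplitz matrix $b^{-|i-j|/2}$. Its spectral radius $r_L$ therefore increases strictly to $\sum_{j\in\mathbb Z}b^{-|j|/2}=1/a_c$.

Replacing $\kappa_i$ by $c_i$ in (5) gives $\sigma^2M^\top q$. For $\theta=0$ we have $\kappa_i\le c_i$, so activity dies out when $\sigma\le\sigma_c$.

Put $u_k=b^{k/2}s_k$ and $a_k=af(s_k)/s_k$. For $k\ge1$ and $s_k>0$, (9) gives

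$$u_{k+1}-2u_k+u_{k-1}=\frac{b-1}{\sqrt b}\,(a_c-a_k)\,u_k,\tag{C1}$$

with initial slope

$$u_1-u_0=a_c-\sqrt b\,\big(af(1)-a_c\big)-(\sqrt b-1)\,\theta^2/A.\tag{C2}$$

*Selection of $A_*$.* Suppose that

$$a(A)\le2a_c/\pi,\qquad \theta^2/A\le1/(\sqrt b+1).\tag{C3}$$

Since $f(s)\le\pi s/2$, the sequence $u$ is then convex and nondecreasing, and $A$ is admissible. In particular, all large $A$ are admissible.

Conversely, if $s_{L+1}\ge0$, then $s_i\ge\sum_{j=i}^Ld_j$. Since $f(s)\ge s$,

$$d\ge aM^\top d,\qquad\text{and hence}\qquad a\,r_L\le1.\tag{C4}$$

Define $A_L=\inf\{A:s_{L+1}(A)>0\}$. It is positive for large $L$: if $\theta>0$ then $A_L\ge\theta^2$, and if $\sigma>\sigma_c$ then (C4) excludes small $A$. By continuity, $s_{L+1}(A_L)=0$. Thus $A_L$ gives a positive fixed point, which is the long-time limit by Lemma 2.

The $A_L$ are nondecreasing and lie below every admissible value. At their limit $A_*$ all $s_k$ are nonnegative, hence positive by strict monotonicity. So $A_*$ is the least admissible value, and $a(A_*)\le a_c$ by (C4).

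From now on $a$, $g$, $f$ and $s_k$ refer to $A_*$, and $s^{(L)}_k$ refers to $A_L$. By (9), $(1-1/b)as_k\le d_k\le s_k$ for $k\geq 1$. Since $\sum d_k<\infty$, we get $s_k\to0$ and

$$V(b^k)=b^{2k}A_*d_k/\sigma^2\asymp b^{2k}s_k .$$

The profiles are monotone and nonnegative, so $\sup_{k\le L}|s_k^{(L)}-s_k|\to0$.

*The case $a=a_c$.* By (C1), $u$ is concave. A positive concave sequence is nondecreasing and grows at most linearly. This proves (i) in this case. If its limiting slope is positive, then $V(K)\asymp K^{3/2}\ln K$.

*The case $a<a_c$.* The ratios $z_k=s_{k+1}/s_k$ satisfy

$$1/z_{k-1}=b+1-(b-1)a_k-bz_k .$$

When $a_k\equiv a$, the smaller fixed point is $z=b^{\alpha-2}$. Fix $a'\in(a,a_c)$, and let $z'\in(z,b^{-1/2})$ be the corresponding fixed point. There is $k_0$ such that $a_k^{(L)}\le a'$ for $k\ge k_0$ and all large $L$. Downward induction from $z_L^{(L)}=0$ gives $z_k^{(L)}\le z'$ for $k\ge k_0$. Hence

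$$s_k^{(L)}\lesssim (z')^k\quad\text{uniformly in }L.\tag{C5}$$

In the limit,

$$z_{k-1}-z=z_{k-1}z\,[(b-1)(a_k-a)+b(z_k-z)].$$

For large $k$ we have $bz_{k-1}z\le bz'^2<1$, and $a_k-a=O(s_k^2)$ is summable. Thus $\sum|z_k-z|<\infty$ and $s_k\asymp z^k$, which proves (i).

*The Lyapunov exponent.* At depth $L$ the positive matrices in (6) converge in time to a positive matrix $D^{(L)}$. The exponent is half the logarithm of its spectral radius. Let $D^*$ be the infinite matrix (6) evaluated at $A_*$. By uniform convergence of the profiles, $D^{(L)}_{kj}/D^*_{kj}\to1$ uniformly. The spectral radii of the finite sections of $D^*$ increase with their size, so $\lambda_{\max}$ exists. The entrywise bounds $aM^\top\le D^*\le\sigma^2M^\top$ give (12). ∎

### Appendix D: Derivation of (11)

Put $y=b^{\alpha-1}$ and $\bar y=b/y$. Then $1<y\le\sqrt b\le\bar y$, $a=(y-1)(\bar y-1)/(b-1)$ and $y^2=b^\mu$. Fix a large level $k$, and let $L>k$.

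*Step 1: propagation between levels.* Let $M_k$ be the restriction of $M$ to the indices $0,\dots,k$, and let $e_i$ denote coordinate vectors. For $Y\in\{y,\bar y\}$ and $i\le k$, summing geometric series gives

$$a\sum_{j=0}^kM_{ij}Y^j=Y^i-\frac a{Y-1}-\frac{aY^{k+1}}{b-Y}\,b^{i-k}.\tag{D1}$$

The same identity holds with $L$ in place of $k$. Since $Me_0=\mathbf 1$, the vector $\Gamma=e_0+(y-1)(y^i)_i$ satisfies $e_0+aM\Gamma\le\Gamma$. Also $aM_k(\bar y^{\,i})_i\le(\bar y^{\,i})_i$. Consequently,

$$\sum_{j\ge0}(aM)^je_0\le\Gamma,\qquad (M\Gamma)_i\lesssim y^i,\qquad [(aM_k)^je_k]_i\le\bar y^{\,i-k}.\tag{D2}$$

Let $n_j$ be the sum of the coordinates of $(aM_k)^je_0$, that is, $n_j=[(aM_k)^j\mathbf 1]_k$. By (D2),

$$\sum_jn_j\le y^{k+1}.\tag{D3}$$

For a lower bound, suppose first that $a<a_c$. By (D1), the vector $v_i=(\bar y-1)y^{i-k}-(y-1)\bar y^{\,i-k}$ satisfies

$$(I-aM_k)v=a\Big[\frac{\bar y-1}{y-1}\,y^{-k}-\frac{y-1}{\bar y-1}\,\bar y^{-k}\Big]\mathbf 1 .$$

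Inverting and taking the $k$-th coordinate gives $\sum_jn_j\ge(\bar y-y)\,y^k/(b-1)$.

For any $a\le a_c$, apply this bound with $a(1-k^{-2})$ in place of $a$. The gap between the two roots is then $\gtrsim1/k$, and the smaller root moves by $O(1/k)$. Therefore $\sum_j(1-k^{-2})^jn_j\gtrsim y^k/k$. By (D3), the terms with $j>k^3$ contribute at most $e^{-k}y^{k+1}$. Hence

$$n_m\gtrsim y^k/k^4\quad\text{for some }m\le k^3.\tag{D4}$$

*Step 2: the limit of the weights.* We use the strong asymptotic freeness of real Gaussian matrices [18,19]. Let $G_\iota$ be finitely many independent $P\times P$ matrices with i.i.d. centered real Gaussian entries of variance $1/P$. Consider any polynomial in them and their transposes, with fixed matrix coefficients. Its normalized trace and operator norm converge in probability to those obtained by replacing $G_\iota$ with $l_\iota+l_\iota'^*$. Here $l_\iota,l'_\iota$ are creation operators of orthonormal vectors on the full Fock space. The limiting trace $\tau$ is the vacuum expectation combined with $\operatorname{tr}$.

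Let $w=gJ$, and let $w_k$ be its part from levels $0,\dots,k$. We can write $w=\sum_\iota G_\iota\otimes E_\iota$. The index $\iota$ consists of a level $i$ and an ordered pair of level-$i$ modules within one top module. If $v,v'$ are their normalized indicator vectors, then $E_\iota=\sqrt{a\,b^{i-L}}\,vv'^\top$. Hence

$$\sum_\iota E_\iota XE_\iota^\top=\sum_\iota E_\iota^\top XE_\iota=\eta(X):=a\sum_{i=0}^L\frac{\operatorname{tr}(\Pi_iX)}{\operatorname{tr}\Pi_i}\,\Pi_i .$$

In the limit $w=R+S^*$, with $R=\sum l_\iota\otimes E_\iota$ and $S=\sum l_\iota'\otimes E_\iota^\top$. Define $R_k,S_k,\eta_k$ by keeping levels up to $k$. For a coefficient matrix $X$,

$$R^*XR=S^*XS=\eta(X),\qquad S^*XR=0.$$

The same relations hold with $\eta_k$ if either factor is truncated. It follows that

$$w^j=\sum_{i=0}^jR^{j-i}S^{*i},\tag{D5}$$

and similarly for $w_k$. This is the decomposition behind Haagerup-type inequalities [20].

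Identify a nonnegative vector $v$ with $\sum_iv_i\Pi_i$. Then $\eta$ acts as $aM$, the operator norm is $\sum_iv_i$, and $\operatorname{tr}(\Pi_iv)=b^{-i}(Mv)_i$. In particular,

$$\|R_k^j\|^2=\|S_k^j\|^2=n_j,\qquad\eta_k^j(I)\,\Pi_k=n_j\Pi_k.$$

By (D2), also $\|S_k^{*j}\Pi_k\|^2=\|R_k^{*j}\Pi_k\|^2=\|\eta_k^j(\Pi_k)\|\lesssim1$. Equations (D3), (D5) and the Cauchy–Schwarz inequality give

$$\|w_k^j\|\le y^{k+1},\qquad \|w_k^j\Pi_k\|^2+\|w_k^{*j}\Pi_k\|^2\lesssim(j+1)\,y^k.\tag{D6}$$

*Step 3: reduction to powers of $w$.* By Lemma 1 and Weyl's inequalities, we may replace $C$ by $\hat C$. This changes ranks by $o(N)$ and eigenvalues by $o(1)$.

Fix $T$. For large $L$ and then large $t$, the factor $(g_{t-1}\cdots g_{t-j})^2$ is within a factor of two of $g^{2j}$ for all $j\le T$. Since $f(s)-s$ is strictly increasing, the $\nu_i$ in (7) decrease, and $\Sigma_{t-j}\succeq(\nu_0-\nu_1)I\gtrsim I$. Thus, as quadratic forms,

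$$\hat C\gtrsim w^j(w^j)^\top\qquad(j\le T).\tag{D7}$$

*Step 4: lower bound.* Take $m$ from (D4), and put

$$Z=w^{2m}w_k^{*m}\Pi_k,\qquad X=\Pi_kw_k^{*m}Z.$$

By (D5), $Z$ acts on the vacuum as

$$\sum_{j=0}^mR^{2m-j}\,\eta_k^j(I)\,S_k^{m-j}\,\Pi_k .$$

These terms have distinct tensor degrees $3m-2j$, so they are orthogonal. The operator $w_k^m\Pi_k$ acts on the vacuum as $R_k^m\Pi_k$, which pairs only with the term $j=m$. Hence $\tau(X)=b^{-k}n_m^2$.

The map $\eta_k$ is self-adjoint with respect to $\operatorname{tr}$. Using (D2) and (D3),

$$\begin{aligned}\tau(Z^*Z)&=\sum_{j=0}^m\operatorname{tr}\big[\eta_k^{m-j}(\Pi_k)\,\eta_k^j(I)^2\,\eta^{2m-j}(I)\big]\\&\lesssim(m+1)\,y^{2k}\sum_{i\le k}\bar y^{\,i-k}b^{-i}y^i\;\lesssim\; k^4y^{3k}b^{-k}.\end{aligned}$$

By (D6), $\tau(X^*X)\lesssim k^7y^{4k}b^{-k}$.

Return to large finite $P$. The matrix $X$ has rank at most $Nb^{-k}$, and its singular values sum to at least $\frac23Nb^{-k}n_m^2$. Those below $n_m^2/3$ contribute at most $\frac13Nb^{-k}n_m^2$. The Cauchy–Schwarz inequality bounds the number of the others from below. Removing the two outer factors of $X$ by (D6), we find that

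$$w^{2m}\ \text{ has }\gtrsim\frac{Nb^{-k}\,n_m^4}{k^7y^{4k}}\ \text{ singular values }\gtrsim\frac{n_m^2}{k^3y^k}.\tag{D8}$$

By (D4) and (D7), $\hat C$ has $\gtrsim Nb^{-k}k^{-23}$ eigenvalues $\gtrsim b^{\mu k}k^{-22}$. As $k$ is arbitrary, this is the lower bound in (11).

*Step 5: upper bound.* If $\mu=1$, it suffices that $\Lambda(\rho)\le\operatorname{tr}C/\rho\le\|\phi\|_\infty^2/\rho$.

Otherwise choose $a<a'<a_c$ as in (C5). At the fixed point, uniformly in $L$,

$$\|\Sigma\|\le\sum_ib^i\nu_i\lesssim1+\sum_ib^i(s_i^{(L)})^3\lesssim1.$$

By (D5), $\operatorname{tr}J^j(J^j)^\top\to\sigma^{2j}(M^{j+1})_{00}\le\sigma^{2j}a_c^{-j-1}$. For large $L$, dominated convergence as $t\to\infty$ shows that the terms $j>T$ in (8) have total normalized trace $\lesssim(a'/a_c)^T$. Choose $T\asymp k$ so that this is below $b^{-k}$. Their sum then has at most $Nb^{-k}$ eigenvalues above $1$.

The remaining terms are $\lesssim\sum_{j\le T}w^j(w^j)^\top$. Let $\mathcal K$ be the sum of the ranges of $w_k^j\Pi_{k+1}$ for $j<T$. Its dimension is at most $TNb^{-k}$. Since $w-w_k=\Pi_{k+1}(w-w_k)$, induction gives $(w^j)^\top v=(w_k^j)^\top v$ for $v\perp\mathcal K$ and $j\le T$. By (D6), the quadratic form of these terms on $\mathcal K^\perp$ is $\lesssim Ty^{2k}$.

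Weyl's inequalities now give $\Lambda(\rho)\lesssim k\,b^{\mu k}$ for $\rho\ge(T+2)b^{-k}$. This completes the proof of Theorem 1. ∎

### Appendix E: The locked phase

We run (9) at $A=A_c$ and write $x=u_1-u_0\le a_c$. While $u$ is positive it is concave, so $u_k\le1+kx$. It suffices to show that the total loss of slope in (C1) is less than $x$. Then $A_c$ is admissible and the limiting slope is positive.

*(a)* Here $a_c=3-2\sqrt2$. By (C2) and $f(1)\le\pi/2$,

$$x\ge a_c\big[1-\sqrt2(\pi/2-1)\big]-(\sqrt2-1)/500>0.032 .$$

Let $E(s)=s^{-1}\arcsin s-1$. The total loss of slope is at most

$$\mathcal L(x)=\frac{a_c}{\sqrt2}\sum_{k\ge1}(1+kx)\,E\big(2^{-k/2}(1+kx)\big).$$

This function is convex, so we need only check $\mathcal L(x)<x$ at $x=0.032$ and at $x=a_c$.

The ratio $E(s)/s^2$ increases with $s$. At $s=0.54,\ 0.73,\ 0.83$ it is below $0.20,\ 0.23,\ 0.27$, respectively. Also $a_c/\sqrt2<0.1214$ and

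$$\sum_{k\ge1}2^{-k}(1+kx)^3=1+6x+18x^2+26x^3 .$$

At $x=0.032$ the argument of $E$ is below $0.73$ for $k=1$ and below $0.54$ for $k\ge2$. Therefore

$$\mathcal L(0.032)<0.1214\,(0.20\times1.212+0.03\times0.55)<0.0315 .$$

At $x=a_c$ all arguments are below $0.83$, and $\mathcal L(a_c)<0.1214\times0.27\times2.7<a_c$.

*(b)* Since $f$ has positive coefficients, $f(s)/s\le f'(s)\le1+\chi s^2$. By (C1) and (C2), every slope of $u$ is at least

$$a_c\big[1-B\chi-(\sqrt b+1)\theta^2/A_c\big]>0 .$$

The network is therefore locked, and $\lambda_{\max}\ge0$ by (12).

For the reverse inequality, define $\tilde s_0=1$, $\tilde d_0=a_cf'(1)$ and

$$\tilde s_{k+1}=\tilde s_k-\tilde d_k,\qquad b\,\tilde d_k=\tilde d_{k-1}+(b-1)\,a_cf'(s_k)\,\tilde s_k .$$

The sequence $b^{k/2}\tilde s_k$ obeys (C1) with $a_k=a_cf'(s_k)$. It obeys (C2) with $f'(1)$ in place of $f(1)$ and with $\theta=0$. Since $s_k^2\le b^{-k}(1+a_ck)^2$, the same estimate shows that its slopes are at least $a_c(1-B\chi)>0$.

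Thus $\tilde s$ and $\tilde d$ are positive, and $\sum_{j\ge i}\tilde d_j\le\tilde s_i$. It follows that $D^*\tilde d\le\tilde d$. Every finite section of $D^*$ has spectral radius at most one, so $\lambda_{\max}\le0$.

*(c)* Let $\sigma\to\infty$. Then $A_*\ge A_c\to\infty$. For large $\sigma$, (C3) shows that the solution of $a(A)=2a_c/\pi$ is admissible, so $a(A_*)\ge2a_c/\pi$. Hence $D^*_{00}=a(A_*)f_{A_*}'(1)\to\infty$, and $\lambda_{\max}>0$.

If the network is locked, then $u_2\ge u_1\ge u_0=1-o(1)$. Using $f\to\arcsin$ and $\arcsin s\ge s+s^3/6$ in (C1) and (C2),

$$0\le\frac{u_2-u_1}{a_c}\le1-\sqrt b\Big(\frac\pi2-1\Big)-\frac{b-1}{6b^{3/2}}+o(1).$$

For $b\ge3$ and large $\sigma$ the right-hand side is negative, a contradiction. ∎

### Appendix F: Unequal gains

Now $c_k=\sigma^2\sum_{i\ge k}\gamma_iq_i$, and $s_{k+1}=s_k-\gamma_kd_k$ in (9). Appendices A and B did not use equality of the gains. Inequality (C4) holds with $(1-\delta)a$ in place of $a$.

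*Admissibility of $A_c$.* Run the recursion at $A_c$, and put

$$\Delta_k=b^{k/2}\big[(\sqrt b-1)s_k-\sqrt b\,d_k\big],\qquad \varepsilon_k=b^{(k+1)/2}(1-\gamma_k)\,d_k .$$

Direct substitution gives

$$\begin{aligned}u_{k+1}&=u_k+\Delta_k+\varepsilon_k,\\ \Delta_{k+1}&=\Delta_k+(1-b^{-1/2})\,\varepsilon_k-\tfrac{b-1}{\sqrt b}\,(a_{k+1}-a_c)\,u_{k+1}.\end{aligned}$$

For $\delta=0$, Appendix E shows that $\Delta_k$ decreases to some $\Delta_\infty>0$.

As long as $\Delta_k\ge0$, the sequence $u$ is nondecreasing and $0\le\varepsilon_k\le\sqrt b\,\delta u_k$. Choose $\delta_1>0$ with $1+2\sqrt{b\delta_1}\le b^{1/4}$. For $\delta\le\delta_1$, the quantity $\sqrt{\delta_1}\,u_k+\Delta_k$ grows by at most a factor $b^{1/4}$ per step. Thus $u_k\lesssim b^{k/4}$, up to and including any first index with $\Delta_k<0$. Uniformly in $\delta$, the losses satisfy

$$(a_k-a_c)\,u_k\lesssim b^{-k}u_k^3\lesssim b^{-k/4}.$$

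Choose $k_0$ so that the total loss after $k_0$ is below $\Delta_\infty/2$. By continuity, $\Delta_k>\Delta_\infty/2$ for $k\le k_0$ when $\delta$ is small. Hence $\Delta_k>0$ for all $k$, and $A_c$ is admissible.

Take $\delta$ so small that also $(1-\delta)\sigma^2>a_c$. The construction of $A_*$ in Appendix C then applies. It gives $A_*\le A_c$, that is, $a(A_*)\ge a_c$.

*Variance.* Apply Step 1 of Appendix D with $a'=(1-\delta)a_c$. It gives $m\le k^3$ with

$$n_m\gtrsim k^{-4}\,b^{k(1/2-O(\sqrt\delta))}.\tag{F1}$$

Iterating (C4) yields $d\ge(a'M_k^\top)^{m+1}d$ on the indices $0,\dots,k$. The $(k,0)$ entry of $(a'M_k)^{m+1}$ is $a'n_m$. Since $b^{-i}M_{ij}$ is symmetric, its $(0,k)$ entry is $b^{-k}a'n_m$. Therefore $b^{-k}n_m\lesssim d_k\lesssim1/n_m$. As $V(b^k)\asymp b^{2k}d_k$, this proves the bounds on $V$.

*Spectrum.* Take $w=g(A_c)J$. Since $g(A_*)\ge g(A_c)$, (D7) still holds. The map $\eta$ now has weights $a_c\gamma_i\in[a',a_c]$. By monotonicity in these weights, the upper estimates (D2), (D3) and (D6) hold with $y=\sqrt b$, and (F1) holds for the new $n_m$.

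Step 4 therefore gives (D8) with $y=\sqrt b$. Together with (F1), this shows that $\Lambda(\rho)\ge\rho^{-1+O(\sqrt\delta)}$ for small $\rho$. The upper bound is again $\Lambda(\rho)\le\|\phi\|_\infty^2/\rho$. ∎
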